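\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem*{Mthm}{Main Theorem}
\newtheorem*{auxthm}{Auxiliary Theorem}
\newtheorem*{taxthm}{Tax Theorem}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Small Veblen effects and the existence of equilibria\\ in a large production economy\\ with infinitely many commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask whether competitive equilibrium survives when a small multiple of a market value \(p\cdot Ax\) is added to utility, where \(A\) is a bounded operator on the commodity space. The commodity space is a separable Banach space ordered by a normal cone with non-empty interior. The space of agents is saturated, consumption and production sets are weakly compact, and the nonsatiation assumption is stable under small linear perturbations. We prove that equilibrium survives in every such economy if and only if \(A\) is a multiple of the identity plus a completely continuous operator. For any other \(A\), there is one convex economy with identical agents which, under every small non-zero weight, has neither an equilibrium nor arbitrarily accurate approximate equilibria. The construction also applies to \(L_\infty[0,1]\). For each bounded non-constant schedule of ad valorem rates, it gives a two-consumer exchange economy which satisfies Bewley's assumptions but has no equilibrium when one consumer is taxed at any small non-zero multiple of the schedule.

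\vspace{4mm}\noindent
\textbf{JEL Classification Numbers:} C62, D51, H20.

\vspace{2mm}\noindent
\textbf{Keywords:} Price dependent preferences, Veblen effect, Completely continuous operator, Saturated measure space, Ad valorem tax
\end{abstract}

\section{Introduction}

This paper aims to determine which market values can enter utility without destroying competitive equilibrium when there are infinitely many commodities. A consumer who judges quality by price, or who wants to be seen spending, cares about the value of part of her bundle; see Pollak \cite{pollak} and Ng \cite{ng}. The simplest utility function with such a Veblen effect is
\begin{equation}\label{veblen}
U(x,p)+\beta\,p\cdot Ax .
\end{equation}
Here \(\beta\) is a number and the linear operator \(A\) extracts the conspicuous part of the bundle \(x\). For instance, \(A\) may weight each commodity by its visibility.

With finitely many commodities, such a term causes no difficulty. Greenberg et al.\ \cite{gsw} proved existence for production economies with a continuum of agents, in the tradition of Aumann \cite{aumann}, and continuous price dependent preferences. Shafer and Sonnenschein \cite{ss} treated finite economies with externalities and commodity taxes. Recently, Anderson et al.\ \cite{adku} allowed for bads and general externalities in a large economy with finitely many commodities.

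For an ordered separable Banach space, Khan and Yannelis \cite{ky} and Podczeck \cite{pod1997} obtained equilibria of large economies with weakly compact consumption sets. Lee \cite{lee} and Khan and Sagara \cite{ks2016,ks2017} handled non-convex preferences by means of a saturated space of agents. Jang and Lee \cite{jl} extended this theory to production economies with price dependent preferences. They require utility to be jointly continuous for the weak topology on bundles and the weak* topology on prices. However, as they point out in another connection, the valuation \((x,p)\mapsto p\cdot x\) lacks this continuity. In fact, for a normal cone, \(p\cdot Ax\) has it on all weakly compact sets only if \(A\) is completely continuous. Their theorem therefore leaves out \eqref{veblen} for the most natural choices of \(A\).

He and Yannelis \cite{hy} and Podczeck and Yannelis \cite{py2022} replaced the continuity of price dependent preferences by a continuous inclusion property. Podczeck and Yannelis \cite{py2024} used that property for interdependent preferences in infinite dimensions. These results give sufficient conditions. They do not tell us whether equilibrium can actually fail for \eqref{veblen}, and we know of no work that asks for which \(A\) it can.

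We answer this question in the model of \cite{jl}, with two additional assumptions: the positive cone is normal, and the nonsatiation condition is stable under small linear perturbations. Every such economy keeps an equilibrium for all small \(\beta\) if and only if
\[
A=\lambda I+C\qquad\text{with \(\lambda\in\mathbb R\) and \(C\) completely continuous.}
\]
On \(C[0,1]\), for example, a small concern for total expenditure is harmless, and so is judging quality by a local average of prices. Every non-constant visibility weight destroys equilibrium in some economy.

For each \(A\) not of this form, we construct a single convex economy with identical agents and linear utility that fails for all small \(\beta\neq0\). Every approximate equilibrium of it has an error of at least a constant times \(|\beta|/\log^4(1/|\beta|)\). Ignoring the Veblen term altogether produces an error of order \(|\beta|\), so this bound is optimal up to the logarithm.

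Two further results accompany this criterion. First, we extend the existence theorem of \cite{jl} to utilities that depend, possibly non-linearly, on \(p\cdot Cx\), whenever \(C\) maps the \emph{mean} consumption set to a norm compact set. Second, we show that non-existence also occurs in Bewley's \cite{bewley} model on \(L_\infty[0,1]\), where the consumption sets are the positive cone. There, for each non-constant schedule of ad valorem rates, we find an exchange economy that loses its equilibria when one of its two consumers is taxed at any small non-zero multiple of the schedule.

The counterexamples start from a theorem of Lin and Sternfeld \cite{ls} on Lipschitz maps without approximate fixed points. We use the familiar device of encoding a fixed point problem as a game in which one player imitates the other; see McLennan and Tourky \cite{mt}. The imitation is enforced by Brier's \cite{brier} quadratic scoring rule. What has to be shown is that an arbitrarily small term \(\beta\,p\cdot Ax\) can pay this score in a competitive market whenever \(A\) is not of the form above.

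Section 2 fixes the notation and Section 3 describes the model. Section 4 states the three theorems and develops the lemmas. The theorems are proved in Sections 5, 6 and 7, and Section 8 closes with examples and remarks.

\section{Notation and Definitions}

Let \(E\) be a real Banach space ordered by a closed convex cone \(E_+\neq E\) with an interior point \(v\). The value of \(p\in E^*\) at \(x\in E\) is written \(p\cdot x\). We put
\[
\Delta=\{p\in E^*: p\cdot v=1\text{ and }p\cdot x\geq0\text{ for all }x\in E_+\}.
\]
This set is non-empty, convex and weak* compact, and it is metrizable when \(E\) is separable. It always carries the weak* topology.

The cone is \emph{normal} if the order interval \([-v,v]\) is norm bounded. In this case
\begin{equation}\label{ou}
\norm{x}=\max_{p\in\Delta}|p\cdot x|
\end{equation}
is an equivalent norm, and we adopt it. Then \(\norm{x}\leq r\) if and only if \(-rv\leq x\leq rv\). The spaces \(C(K)\) and \(L_\infty[0,1]\), with \(v\) the constant function \(1\), are examples.

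An \emph{operator} is a bounded linear map from \(E\) to \(E\), and \(I\) is the identity. An operator is \emph{completely continuous} if it maps weakly null sequences to norm null sequences. By the Eberlein--\v{S}mulian theorem, it then maps weakly compact sets to norm compact sets.

\begin{Def}
An operator \(A\) is essentially scalar if \(A-\lambda I\) is completely continuous for some \(\lambda\in\mathbb R\).
\end{Def}

A probability space \((T,\mathcal T,\mu)\) is \emph{saturated} if the \(L^1\) space of each subset of positive measure is non-separable. Let \(E\) be separable, so that its norm and weak topologies have the same Borel \(\sigma\)-algebra \(\mathcal B(E)\). A correspondence \(G\) from \(T\) to \(E\) has a \emph{measurable graph} if its graph lies in \(\mathcal T\otimes\mathcal B(E)\). It is \emph{integrably bounded} if \(\sup\{\norm x:x\in G(t)\}\) is dominated by an integrable function of \(t\). The set of Bochner integrals of its integrable selections is \(\int_T G\,d\mu\). We use the projection and measurable selection theorems as in \cite[Chapter III]{cv}.

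Finally, \(\delta_{mn}\) is the Kronecker symbol, and
\[
\omega(\beta)=\frac{|\beta|}{\log^4(1/|\beta|)}\qquad(0<|\beta|<1).
\]

\section{The Model}

We work in the model of Jang and Lee \cite{jl}. The commodity space \(E\) is as in Section 2 and is separable. The agents form a complete saturated probability space \((T,\mathcal T,\mu)\). An economy \(\mathcal E\) gives each agent \(t\) a consumption set \(X(t)\subset E_+\), a production set \(Y(t)\subset E\), an endowment \(e(t)\in X(t)\) and a utility function \(U_t:X(t)\times\Delta\to\mathbb R\). The function \(e\) is Bochner integrable. Income, the budget set and indirect utility at \(p\in\Delta\) are
\begin{gather*}
M_t(p)=p\cdot e(t)+\max p\cdot Y(t),\qquad B(t,p)=\{x\in X(t):p\cdot x\leq M_t(p)\},\\
V_t(p)=\max\{U_t(x,p):x\in B(t,p)\}.
\end{gather*}

An \emph{allocation} \(f\) and a \emph{production plan} \(g\) are integrable selections of \(X\) and \(Y\). Together with \(p\in\Delta\), they form a \emph{competitive equilibrium} if
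\begin{enumerate}
\item \(f(t)\in B(t,p)\) and \(U_t(f(t),p)=V_t(p)\) for almost all \(t\),
\item \(p\cdot g(t)=\max p\cdot Y(t)\) for almost all \(t\),
\item \(\int_T f\,d\mu\leq\int_T e\,d\mu+\int_T g\,d\mu\).
\end{enumerate}
They form an \emph{\(\varepsilon\)-equilibrium} if
\[
\int_T\big[V_t(p)-U_t(f(t),p)\big]^+d\mu\leq\varepsilon
\quad\text{and}\quad
\int_T f\,d\mu\leq\int_T e\,d\mu+\int_T g\,d\mu+\varepsilon v .
\]
We impose neither budget constraints nor profit maximization on an \(\varepsilon\)-equilibrium, which makes our non-existence result stronger. A competitive equilibrium is an \(\varepsilon\)-equilibrium for every \(\varepsilon\geq0\).

We use the following assumptions, for all \(t\in T\).
\begin{itemize}
\item[A.1] \(X(t)\) is convex and weakly compact, and \(X\) is integrably bounded.
\item[A.2] \(Y(t)\) is weakly compact, and \(Y\) is integrably bounded.
\item[A.3] \(e(t)-\eta(t)\) is an interior point of \(E_+\) for some \(\eta(t)\in X(t)\).
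\item[A.4] (i) \(U_t\) is jointly continuous when \(X(t)\) has the weak topology. (ii) Let \(p\in\Delta\) and \(x\in X(t)\). If \(x\) maximizes \(U_t(\cdot,p)\) on \(X(t)\), then \(x\geq e(t)+y\) for all \(y\in Y(t)\). Otherwise \(x\) is in the weak closure of \(\{x'\in X(t):U_t(x',p)>U_t(x,p)\}\).
\item[A.5] \((t,x,p)\mapsto U_t(x,p)\) is jointly measurable.
\item[A.6] \(X\) has a measurable graph.
\item[A.7] \(Y\) has a measurable graph.
\item[A.8] \(0\in Y(t)\).
\item[A.9] There is \(\delta>0\), independent of \(t\), such that A.4 (ii) holds for \(U_t(x,p)+q\cdot x\) whenever \(q\in E^*\) and \(\norm q\leq\delta\).
\end{itemize}

Assumptions A.1--A.8 are those of \cite{jl}. We add A.9 so that a small perturbation cannot upset A.4 (ii). This separates the failure of continuity from the unrelated problem of satiation.

For an operator \(A\) and \(\beta\in\mathbb R\), let \(\mathcal E(\beta A)\) be the economy obtained from \(\mathcal E\) by replacing each \(U_t(x,p)\) with \(U_t(x,p)+\beta\,p\cdot Ax\). The added term is weakly continuous in \(x\). It is jointly continuous when \(E\) has the norm topology, and hence jointly measurable. Thus, under A.1--A.9 and for small \(\beta\), the only one of A.1--A.8 that \(\mathcal E(\beta A)\) can violate is A.4 (i).

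\section{Results}

Our main result is a dichotomy.

\begin{Mthm}
Suppose that \(E_+\) is normal, and let \(A\) be an operator on \(E\).
\begin{itemize}
\item[(a)] If \(A\) is essentially scalar, then for every economy \(\mathcal E\) satisfying A.1--A.9 there is \(\beta_0>0\) such that \(\mathcal E(\beta A)\) has a competitive equilibrium whenever \(|\beta|\leq\beta_0\).
\item[(b)] If \(A\) is not essentially scalar, then there are an economy \(\mathcal E\) satisfying A.1--A.9 and constants \(c,\beta_0>0\) such that \(\mathcal E(\beta A)\) has no \(c\,\omega(\beta)\)-equilibrium whenever \(0<|\beta|\leq\beta_0\). The agents of \(\mathcal E\) are identical, their production set is convex, and their utility function is linear and independent of prices.
\end{itemize}
\end{Mthm}

Part (a) rests on an existence theorem that needs neither normality nor A.9. Given an operator \(C\), we weaken A.4 (i) as follows.
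\begin{itemize}
\item[A.4] (i\('\)) \(U_t(x,p)=u_t(x,p,p\cdot Cx)\), where \(u_t:X(t)\times\Delta\times\mathbb R\to\mathbb R\) is jointly continuous when \(X(t)\) has the weak topology.
\end{itemize}

\begin{auxthm}
Suppose that \(\mathcal E\) satisfies A.1--A.8 with A.4 (i\('\)) in place of A.4 (i), and that \(C(\int_T X\,d\mu)\) is norm compact. Then \(\mathcal E\) has a competitive equilibrium \((p,f,g)\) with \(p\cdot f(t)=M_t(p)\) for almost all \(t\).
\end{auxthm}

The case \(C=0\) is the main theorem of \cite{jl}.

The third theorem concerns the non-separable space \(L_\infty=L_\infty[0,1]\). Its price set \(\Delta\) includes the finitely additive prices. Consider two consumers with consumption set \(L_\infty^+\), a common endowment \(e\) and utility functions \(u_1,u_2\). Let \(a\in L_\infty\) and \(\tau\in\mathbb R\). Consumer 2 pays ad valorem taxes at the rates \(\tau a\), and the revenue is returned as lump sums. A \emph{\(\tau a\)-tax equilibrium} consists of \(p\in\Delta\), a share \(\sigma\in[0,1]\) and bundles \(x_1,x_2\geq0\) with \(x_1+x_2\leq2e\), such that \(x_1\) and \(x_2\) maximize \(u_1\) and \(u_2\) on the respective sets
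\begin{gather*}
\{x\geq0:\ p\cdot x\leq p\cdot e+\sigma\tau\,p\cdot(ax_2)\},\\
\{x\geq0:\ p\cdot((1+\tau a)x)\leq p\cdot e+(1-\sigma)\tau\,p\cdot(ax_2)\}.
\end{gather*}

\begin{taxthm}
Let \(a\in L_\infty\) be non-constant. There are a positive constant endowment \(e\), concave functions \(u_1,u_2:L_\infty\to\mathbb R\) with
\begin{equation}\label{slopes}
\frac13\int h\ \leq\ u_i(x+h)-u_i(x)\ \leq\ 2\int h\qquad(x\in L_\infty,\ h\in L_\infty^+),
\end{equation}
and \(\tau_0>0\), such that for \(0<|\tau|\leq\tau_0\):
\begin{itemize}
\item[(a)] there is no \(\tau a\)-tax equilibrium;
\item[(b)] the untaxed exchange economy with utilities \(u_1(x)\) and \(u_2(x)+\tau\,p\cdot(ax)\) has no competitive equilibrium with \(p\in\Delta\).
\end{itemize}
\end{taxthm}

By \eqref{slopes}, the \(u_i\) are strictly monotone and Lipschitz for the \(L_1\) norm, hence Mackey continuous. So Bewley's theorem \cite{bewley} provides an equilibrium at \(\tau=0\). If \(a\) were constant, this would be a \(\tau a\)-tax equilibrium with \(\sigma=0\) for all small \(\tau\).

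We now collect the tools for the proofs. The first three lemmas are known.

\begin{lma}[Podczeck \cite{pod2008}, Sun and Yannelis \cite{sy}]\label{integral}
Let \(T\) and \(E\) be as in Section 3. Let \(G\) be an integrably bounded correspondence with a measurable graph and non-empty weakly compact values. Then \(\int_TG\,d\mu\) is non-empty, convex and weakly compact.
\end{lma}

For such a \(G\) and \(q\in E^*\), measurable selection also gives
\begin{equation}\label{support}
\max q\cdot\int_TG\,d\mu=\int_T\max q\cdot G(t)\,d\mu .
\end{equation}

\begin{lma}[Fan \cite{fan53,fan72}]\label{fan}
Let \(S\) be a non-empty compact convex subset of a Hausdorff topological vector space.
\begin{itemize}
\item[(i)] Let \(W\) be a non-empty convex set. If \(\phi:S\times W\to\mathbb R\) is convex and lower semicontinuous in the first variable and concave in the second, then \(\min_S\sup_W\phi=\sup_W\min_S\phi\).
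\item[(ii)] Let \(\phi:S\times S\to\mathbb R\) be lower semicontinuous in the first variable and concave in the second, with \(\phi(p,p)\leq0\) for all \(p\). Then some \(p\in S\) satisfies \(\phi(p,q)\leq0\) for all \(q\in S\).
\end{itemize}
\end{lma}

\begin{lma}[Lin and Sternfeld \cite{ls}]\label{linst}
If a convex subset \(\Sigma\) of a normed space is not totally bounded, then there is a Lipschitz map \(F:\Sigma\to\Sigma\) with \(\inf_{s\in\Sigma}\norm{s-F(s)}>0\).
\end{lma}

The counterexamples use net trades that cost nothing at the relevant prices, while their conspicuous parts are sensitive to those prices.

\begin{Def}
An \(A\)-system consists of prices \(p_0,p_1,\ldots\in\Delta\) with \(p_n\to p_0\) and a bounded sequence \(b_0,b_1,\ldots\in E\) such that, for all \(m\geq0\) and \(n\geq1\),
\begin{equation}\label{system}
p_m\cdot b_0=p_m\cdot b_n=0,\qquad p_m\cdot Ab_0=1,\qquad p_m\cdot Ab_n=\delta_{mn}.
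\end{equation}
\end{Def}

\begin{lma}\label{exsystem}
Let \(E\) be separable and \(E_+\) normal. If \(A\) is not essentially scalar, then there is an \(A\)-system in which \(b_n\to0\) weakly.
\end{lma}

\begin{proof}
Write \(\Phi(q,x)=(q\cdot x,\,q\cdot Ax)\). We give \(\mathbb R^2\) the \(\ell_1\) norm and denote its unit vectors by \(\mathbf 1_1,\mathbf 1_2\). Let \(\Lambda\subset\mathbb R^2\) be the set of all limits of sequences \(\Phi(p_n,x_n)\) with \(p_n\in\Delta\) and \(x_n\to0\) weakly.

We claim that \(\Lambda\) spans \(\mathbb R^2\). Otherwise some \((\lambda_1,\lambda_2)\neq0\) is orthogonal to \(\Lambda\). Put \(A'=\lambda_1I+\lambda_2A\). For a weakly null sequence \(x_n\), use \eqref{ou} to choose \(p_n\in\Delta\) with \(|p_n\cdot A'x_n|=\norm{A'x_n}\). The sequence \(\Phi(p_n,x_n)\) is bounded and all its cluster points lie in \(\Lambda\), so \(\norm{A'x_n}\to0\). Thus \(A'\) is completely continuous. If \(\lambda_2\neq0\), then \(A\) is essentially scalar. If \(\lambda_2=0\), then \(I\) is completely continuous, and so is \(A\). Both cases contradict the hypothesis.

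Take sequences \((p_n',x_n')\) and \((p_n'',x_n'')\) that give linearly independent points \(d',d''\in\Lambda\). We may assume that \(p_n'\to p'\) and \(p_n''\to p''\). For fixed \(n\), both \(\Phi(p_n'-p',x_m'')\) and \(\Phi(p_m''-p'',x_n')\) tend to \(0\) as \(m\to\infty\). After passing to a subsequence of the second sequence only, we therefore have \(\Phi(p_n',x_n'')\to0\) and \(\Phi(p_n'',x_n')\to0\). Put \(\bar p_n=(p_n'+p_n'')/2\) and \(\bar p=(p'+p'')/2\). Then \(\Phi(\bar p_n,x_n')\to d'/2\) and \(\Phi(\bar p_n,x_n'')\to d''/2\). Fixed linear combinations of \(x_n'\) and \(x_n''\) now give weakly null sequences \(x_n^1,x_n^2\) with \(\Phi(\bar p_n,x_n^j)\to\mathbf 1_j\).

The closed subspace \(E_0=\{x:\Phi(\bar p,x)=0\}\) has finite codimension. A bounded projection onto it changes a weakly null sequence by a norm null sequence, so we may assume that \(x_n^j\in E_0\). Then \(\Phi(\bar p_m,x_n^j)\to0\) when either of \(m,n\) tends to infinity and the other is fixed. By choosing a subsequence inductively, we arrange that
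\begin{equation}\label{almost}
\norm{\Phi(\bar p_m,x_n^j)-\delta_{mn}\mathbf 1_j}\leq2^{-m-n}\qquad(m,n\geq1,\ j=1,2).
\end{equation}

It remains to remove these errors. Let \(\ell=\ell_1(\mathbb N\times\{1,2\})\), with unit vectors \(\mathbf 1_{nj}\). Let \(J:\ell\to E_0\) be the bounded linear map with \(J\mathbf 1_{nj}=x_n^j\), and put \(\Theta\xi=(\Phi(\bar p_m,J\xi))_{m\geq1}-\xi\). By \eqref{almost}, \(\norm{\Theta\mathbf 1_{nj}}\leq2^{-n}\). Hence \(\Theta\) maps \(\ell\) into \(\ell\) with norm at most \(1/2\), and \(I+\Theta\) is invertible. The vectors
\[
c_n=J(I+\Theta)^{-1}\mathbf 1_{n2}=x_n^2-J(I+\Theta)^{-1}\Theta\mathbf 1_{n2}
\]
tend weakly to \(0\), lie in \(E_0\), and satisfy \(\Phi(\bar p_m,c_n)=(0,\delta_{mn})\). We obtain \eqref{system} by setting \(p_0=(\bar p_1+\bar p)/2\), \(p_n=(\bar p_1+\bar p_{n+1})/2\) for \(n\geq1\), and \(b_n=2c_{n+1}\) for \(n\geq0\).
\end{proof}

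For the rest of this section, \(E_+\) is normal and an \(A\)-system is given. The space \(E\) need not be separable. We relabel the terms with index \(n\geq1\) as \((p_{kn},b_{kn})\), where \(k,n\geq1\).

Let \(|\cdot|\) and \(\langle\cdot,\cdot\rangle\) denote the norm and inner product of \(\ell_2\), and let
\[
\Sigma=\Big\{s\in\ell_2: s_n\geq0\text{ for all }n,\ \sum_ns_n\leq1\Big\}.
\]
This convex set contains the unit vectors. By Lemma \ref{linst}, there are \(F:\Sigma\to\Sigma\) and \(L,\rho>0\) with
\begin{equation}\label{F}
|F(s)-F(s')|\leq L|s-s'|,\qquad|s-F(s)|\geq\rho\qquad(s,s'\in\Sigma).
\end{equation}

We use countably many copies of \(\Sigma\), so that there is a copy for each sign and scale of \(\beta\). The set \(S=\Sigma^{\mathbb N}\) is convex and compact for coordinatewise convergence. Put \(\alpha_k=1/(2k^2)\), so that \(\sum_k\alpha_k<1\). For \(\pi=(\pi^k)_{k\geq1}\in S\) and \(x\in E\), define
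\begin{align*}
P(\pi)&=p_0+\sum_k\alpha_k\sum_n\pi^k_n\,(p_{kn}-p_0)\in\Delta,\\
\Pi(\pi)&=\frac12\sum_k\alpha_k^2\,2^{-k}\,|\pi^k-F(0)|^2,\\
\gamma(x)&=\max_{\pi\in S}\,\big[P(\pi)\cdot x-\Pi(\pi)\big].
\end{align*}
The affine function \(\pi\mapsto P(\pi)\cdot x\) is continuous, because the numbers \((p_{kn}-p_0)\cdot x\) are bounded and tend to \(0\) as \(n\to\infty\). The function \(\Pi\) is convex and lower semicontinuous, with minimum \(0\). Hence \(\gamma\) is well defined, convex, monotone and \(1\)-Lipschitz. It satisfies \(\gamma(0)=0\) and \(\gamma(x+mv)=\gamma(x)+m\) for \(m\in\mathbb R\).

Next, write \(J_ks=\sum_ns_nb_{kn}\) for \(s\in\ell_1\). For \(s\in\Sigma\), define the net trade
\[
z_k(s)=(-1)^k\alpha_k\Big(J_ks-\frac{\alpha_k}2|s|^2b_0\Big)+\alpha_k2^{-k}AJ_k\big(F(s)-F(0)\big).
\]
By \eqref{system}, \(P(\pi)\cdot J_ks=0\) and \(P(\pi)\cdot AJ_ks=\alpha_k\langle\pi^k,s\rangle\). With \(H=2\norm A^2\sup_n\norm{b_n}\), it follows that
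\begin{gather}
P(\pi)\cdot z_k(s)=\alpha_k^2\,2^{-k}\langle\pi^k,F(s)-F(0)\rangle,\label{cost}\\
\Big|P(\pi)\cdot Az_k(s)-(-1)^k\alpha_k^2\Big(\langle\pi^k,s\rangle-\frac12|s|^2\Big)\Big|\leq H\alpha_k2^{-k}.\label{score}
\end{gather}
By \eqref{score}, the Veblen term rewards the consumer for choosing \(s\) near \(\pi^k\) when \((-1)^k\beta>0\). By \eqref{cost}, a supplier with cost function \(\gamma\) will then charge a price with \(\pi^k=F(s)\). The next lemma makes this conflict with \eqref{F} precise.

Let \(Z\) be the norm closed convex hull of \(\{\sum_kz_k(s^k):(s^k)\in S\}\). Let \(W\) be the norm closed convex hull of \(2Z\cup(-2Z)\cup AZ\cup(-AZ)\). Both sets are bounded, and \(0\in Z\subset W\). We fix \(R\geq1\) with \(\norm w\leq R\) for all \(w\in W\).

\begin{lma}\label{key}
There are \(c_1>0\) and \(\beta_1\in(0,1/2]\) with the following property. Let \(0<|\beta|\leq\beta_1\), \(\varepsilon>0\), \(p\in\Delta\) and \(z\in Z\). If
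\begin{align}
p\cdot z-\gamma(z)&\geq p\cdot w-\gamma(w)-\varepsilon&&\text{for all }w\in W,\label{supply}\\
\beta\,p\cdot Az-p\cdot z&\geq\beta\,p\cdot Az'-p\cdot z'-\varepsilon&&\text{for all }z'\in Z,\label{demand}
\end{align}
then \(\varepsilon\geq c_1\omega(\beta)\).
\end{lma}

\begin{proof}
The left sides are norm continuous in \(z\). At the cost of replacing \(\varepsilon\) by \(2\varepsilon\) in both inequalities, we may assume that \(z\) is a finite convex combination of the points that generate \(Z\). We write it as \(z=\Ex\sum_kz_k(s^k)\), where \((s^k)\) is a random element of \(S\) with finitely many values.

We first replace \(p\) by a price of the form \(P(\pi)\). Put \(\norm q_W=\sup_{w\in W}q\cdot w\). Lemma \ref{fan} (i), applied to \((p-P(\pi))\cdot w+\Pi(\pi)\), yields \(\pi\in S\) with
\[
\norm{p-P(\pi)}_W+\Pi(\pi)=\sup_{w\in W}[p\cdot w-\gamma(w)]\leq p\cdot z-\gamma(z)+2\varepsilon .
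\]
Since \(2z\in W\), we have \((p-P(\pi))\cdot z\leq\frac12\norm{p-P(\pi)}_W\). Therefore
\begin{equation}\label{two}
\frac12\norm{p-P(\pi)}_W+\big[\gamma(z)-P(\pi)\cdot z+\Pi(\pi)\big]\leq2\varepsilon .
\end{equation}
Both terms are non-negative, so \(\norm{p-P(\pi)}_W\leq4\varepsilon\). For \(z'\in Z\), the symmetric set \(W\) contains \(Az\), \(Az'\) and \(z'-z\). As \(|\beta|\leq1\), \eqref{demand} gives
\begin{equation}\label{demandP}
\beta\,P(\pi)\cdot A(z'-z)-P(\pi)\cdot(z'-z)\leq14\varepsilon\qquad\text{for all }z'\in Z .
\end{equation}

We now select the relevant copy of \(\Sigma\). Fix \(\kappa\in(0,1)\) with \((1+2L)\sqrt\kappa<\rho\). Two consecutive positive integers \(k\) satisfy
\begin{equation}\label{scale}
\kappa|\beta|/4<2^{-k}\leq\kappa|\beta| ,
\end{equation}
and we take the one with \((-1)^k\beta>0\). We choose \(\beta_1\leq1/2\) so small that \(|\beta|\leq\beta_1\) and \eqref{scale} force \(8Hk^22^{-k}\leq\kappa\). Suppose, toward a contradiction, that
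\begin{equation}\label{small}
28\varepsilon\leq\kappa\,\alpha_k^2\,2^{-k}.
\end{equation}

By \eqref{cost}, \(P(\pi)\cdot z-\Pi(\pi)\) equals \(-\frac12\alpha_k^22^{-k}|\pi^k-\Ex F(s^k)|^2\) plus terms that do not involve \(\pi^k\). Replacing \(\pi^k\) by \(\Ex F(s^k)\in\Sigma\) raises this expression by at most \(2\varepsilon\), according to \eqref{two}. By \eqref{small},
\begin{equation}\label{first}
|\pi^k-\Ex F(s^k)|^2\leq\kappa .
\end{equation}

Now apply \eqref{demandP} to \(z'=z-\Ex z_k(s^k)+z_k(\pi^k)\in Z\). Inner products of points of \(\Sigma\) lie in \([0,1]\), so \eqref{cost} gives \(P(\pi)\cdot(z'-z)\leq\alpha_k^22^{-k}\). By \eqref{score},
\[
\beta\,P(\pi)\cdot A(z'-z)\geq\frac12|\beta|\alpha_k^2\,\Ex|s^k-\pi^k|^2-2|\beta|H\alpha_k2^{-k}.
\]
Using \eqref{scale} and \eqref{small}, we obtain
\begin{equation}\label{second}
\Ex|s^k-\pi^k|^2\leq\frac{28\varepsilon}{|\beta|\alpha_k^2}+\frac{2\cdot2^{-k}}{|\beta|}+8Hk^22^{-k}\leq\kappa^2+2\kappa+\kappa\leq4\kappa .
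\end{equation}
From \eqref{F}, \eqref{first} and \eqref{second},
\[
\rho\leq|\pi^k-F(\pi^k)|\leq|\pi^k-\Ex F(s^k)|+L\,\Ex|s^k-\pi^k|\leq(1+2L)\sqrt\kappa<\rho .
\]
So \eqref{small} is false, and \(28\varepsilon>\kappa^2|\beta|/(16k^4)\). By \eqref{scale}, \(k<\log_2(4/(\kappa|\beta|))\). Since \(|\beta|\leq1/2\), this is at most a constant times \(\log(1/|\beta|)\), and the lemma follows.
\end{proof}

\section{Proof of the Auxiliary Theorem}

We use the enlarged demand set
\[
D(t,p)=\{x\in X(t):U_t(x,p)\geq V_t(p)\}.
\]
This device goes back to Aumann \cite{aumann}; see \cite{pod1997,lee,ks2016} for its use in infinite dimensions. The compactness of the mean set enters in (iii) below.

\medskip\noindent\textbf{\textit{Proof of the Auxiliary Theorem.}}
By A.4 (i\('\)), \(U_t\) is separately continuous. The budget set is weakly compact and contains \(e(t)\). Hence \(V_t(p)\) is well defined, and \(D(t,p)\) is weakly compact and meets \(B(t,p)\). For fixed \(p\), the projection theorem and A.5--A.7 show that \(M_t(p)\) and \(V_t(p)\) are measurable in \(t\). So \(D(\cdot,p)\) has a measurable graph, and Lemma \ref{integral} applies to it.

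\medskip
(i) We show that \(p\cdot x\geq M_t(p)\) for all \(x\in D(t,p)\).

If \(x\) maximizes \(U_t(\cdot,p)\) on \(X(t)\), this follows from the first part of A.4 (ii). Otherwise \(x\) is in the weak closure of a set of bundles with utility above \(V_t(p)\). Each of these bundles costs more than \(M_t(p)\).

\medskip
(ii) We show that \(V_t\) is lower semicontinuous.

Let \(p_n\to p\) and let \(x\in B(t,p)\) attain \(V_t(p)\). For \(r\in(0,1)\), put \(x_r=(1-r)x+r\eta(t)\in X(t)\). By A.3 and A.8, \(p\cdot x_r<M_t(p)\). As a supremum of continuous functions, \(M_t\) is lower semicontinuous. Hence \(x_r\in B(t,p_n)\) for large \(n\), and \(\liminf_nV_t(p_n)\geq U_t(x_r,p)\). Now let \(r\to0\).

\medskip
(iii) We show that, for each \(q\in\Delta\), the function
\[
\phi(p,q)=\int_T\big[\min q\cdot D(t,p)-M_t(q)\big]\,d\mu
\]
is lower semicontinuous in \(p\).

Let \(p_n\to p\), and pass to a subsequence along which \(\phi(p_n,q)\) tends to its lower limit. Put \(K=C(\int_TX\,d\mu)\) and
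\[
h_n(t)=\max_{x\in X(t)}(p_n-p)\cdot Cx-\min_{x\in X(t)}(p_n-p)\cdot Cx\geq0 .
\]
A bounded weak* null sequence converges uniformly on norm compact sets. So \eqref{support} gives
\[
\int_Th_n\,d\mu=\max\,(p_n-p)\cdot K-\min\,(p_n-p)\cdot K\to0 .
\]
Along a further subsequence, \(h_n(t)\to0\) for almost all \(t\). Fix such a \(t\). Since \((p_n-p)\cdot Ce(t)\to0\), we have \((p_n-p)\cdot Cx\to0\) uniformly in \(x\in X(t)\).

Let \(x_n\) minimize \(q\) on \(D(t,p_n)\). Suppose that \(x_n\to x\) weakly along some subsequence. Along it, \(p_n\cdot Cx_n\to p\cdot Cx\), and therefore \(U_t(x_n,p_n)\to U_t(x,p)\). By (ii), \(x\in D(t,p)\). Since \(X(t)\) is weakly sequentially compact, it follows that
\[
\liminf_n\,\min q\cdot D(t,p_n)\geq\min q\cdot D(t,p).
\]
As \(X\) is integrably bounded, the scalar Fatou lemma proves the claim.

\medskip
(iv) We construct the equilibrium.

The function \(\phi\) is concave in \(q\), and \(\phi(p,p)\leq0\) because \(D(t,p)\) meets \(B(t,p)\). By Lemma \ref{fan} (ii), there is \(p\in\Delta\) with \(\phi(p,q)\leq0\) for all \(q\in\Delta\). By Lemma \ref{integral}, the set
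\[
\zeta=\int_TD(t,p)\,d\mu-\int_Te\,d\mu-\int_TY\,d\mu
\]
is convex and weakly compact. By \eqref{support}, \(\min q\cdot\zeta=\phi(p,q)\). If \(\zeta\) were disjoint from \(-E_+\), strict separation would give \(q\in\Delta\) with \(\min q\cdot\zeta>0\). Hence there are integrable selections \(f\) of \(D(\cdot,p)\) and \(g\) of \(Y\) with \(\int_T(f-e-g)\,d\mu\leq0\). By (i),
\[
p\cdot f(t)\geq M_t(p)\geq p\cdot e(t)+p\cdot g(t)\quad\text{for almost all }t .
\]
Integration shows that both inequalities are equalities almost everywhere. Thus \(g(t)\) maximizes profit, \(p\cdot f(t)=M_t(p)\), and \(f(t)\) maximizes utility on \(B(t,p)\). \qed

\section{Proof of the Main Theorem}

For part (a), we observe that the scalar part of \(A\) adds only a constant to utility on the budget hyperplane. For part (b), we let \(Z\) describe the trades of the consumer and \(\gamma\) the costs of her firm.

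\medskip\noindent\textbf{\textit{Proof of the Main Theorem.}}

\step{Step 1:} We prove (a).

Let \(A=\lambda I+C\) with \(C\) completely continuous. Choose \(\beta_0>0\) with \(\beta_0\max\{\norm A,\norm C\}\leq\delta\), and let \(|\beta|\leq\beta_0\). Condition A.4 (ii) concerns one price at a time. So A.9, applied with \(q=\beta A^*p\) and with \(q=\beta C^*p\), shows that both \(\mathcal E(\beta A)\) and \(\mathcal E(\beta C)\) satisfy it.

By Lemma \ref{integral}, \(\int_TX\,d\mu\) is weakly compact, so its image under \(C\) is norm compact. The Auxiliary Theorem gives a competitive equilibrium \((p,f,g)\) of \(\mathcal E(\beta C)\) with \(p\cdot f(t)=M_t(p)\) almost everywhere.

Let \(x\) maximize \(U_t(x,p)+\beta\,p\cdot Ax\) on \(B(t,p)\). The argument of (i) in Section 5 uses only A.4 (ii), so \(p\cdot x=M_t(p)\). For almost all \(t\), therefore,
\begin{align*}
U_t(f(t),p)+\beta\,p\cdot Af(t)&=U_t(f(t),p)+\beta\,p\cdot Cf(t)+\beta\lambda M_t(p)\\
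&\geq U_t(x,p)+\beta\,p\cdot Cx+\beta\lambda M_t(p)\\
&=U_t(x,p)+\beta\,p\cdot Ax .
\end{align*}
Hence \((p,f,g)\) is also a competitive equilibrium of \(\mathcal E(\beta A)\).

\step{Step 2:} We define the economy for (b) and verify A.1--A.9.

Take the \(A\)-system of Lemma \ref{exsystem} and the objects \(\gamma,Z,W,R\) built from it. The sequences \(b_n\) and \(Ab_n\) are weakly null. By Krein's theorem, the closed convex hull of \(\{\pm b_n,\pm Ab_n:n\geq0\}\) is weakly compact, and a multiple of it contains \(Z\). So \(Z\) is weakly compact, and by Krein's theorem again so is \(W\). Give every agent
\begin{align*}
e&=4Rv,& X&=\{e+z+mv:z\in Z,\ |m|\leq3R\},\\
U(x)&=p_0\cdot x,& Y&=\{w-rv:w\in W,\ \gamma(w)\leq r\leq R\}.
\end{align*}
The set \(X\) is convex and weakly compact, lies in \(E_+\), and contains \(e\) and \(\eta=e-v\). The function \(\gamma\) is convex and norm continuous, hence weakly lower semicontinuous, and \(|\gamma|\leq R\) on \(W\). So \(Y\) is convex and weakly compact and contains \(0\). Each \(y\in Y\) satisfies \(\gamma(y)\leq0\) and \(y\leq2Rv\).

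Only A.4 (ii) and A.9 remain to be checked. Let \(\norm q\leq1/2\). Since \((p_0+q)\cdot v>0\), a maximizer \(e+z+mv\) of \(p_0+q\) on \(X\) has \(m=3R\). It therefore dominates \(e+2Rv\), and hence \(e+y\) for every \(y\in Y\). Any other point of \(X\) is a limit of strictly better points on the segment joining it to a maximizer. Thus both conditions hold, with \(\delta=1/2\).

\step{Step 3:} We show that an \(\varepsilon\)-equilibrium satisfies the hypotheses of Lemma \ref{key}.

Put \(\beta_0=\min\{\beta_1/2,\,1/(2\norm A)\}\). Let \(0<|\beta|\leq\beta_0\) and \(\varepsilon>0\), and let \((p,f,g)\) be an \(\varepsilon\)-equilibrium of \(\mathcal E(\beta A)\). As \(X\) and \(Y\) are closed and convex, we can write \(\int_Tf\,d\mu=e+z+mv\) with \(z\in Z\), and \(y=\int_Tg\,d\mu\) lies in \(Y\). Applying \(\gamma\) to \(z+mv\leq y+\varepsilon v\) gives
\begin{equation}\label{feas}
m\leq\varepsilon-\gamma(z).
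\end{equation}

The maximal profit is \(\psi=\max_{w\in W}[p\cdot w-\gamma(w)]\in[0,2R]\). So for every \(z'\in Z\), the bundle \(e+z'+(\psi-p\cdot z')v\) lies in the budget set. By \eqref{cost} with \(\pi=0\), the price \(p_0\) vanishes on \(Z\). Hence the perturbed utility of \(e+z'+m'v\) at \(p\) is a constant plus \(\theta m'+\beta\,p\cdot Az'\), where
\[
\theta=1+\beta\,p\cdot Av\in[1/2,3/2].
\]
Utility is linear in the bundle, so the mean bundle loses at most \(\varepsilon\). That is,
\[
\theta m+\beta\,p\cdot Az\geq\theta(\psi-p\cdot z')+\beta\,p\cdot Az'-\varepsilon\qquad\text{for all }z'\in Z .
\]
Divide by \(\theta\), put \(\beta'=\beta/\theta\), and use \eqref{feas}. The result is
\[
\big[\psi-p\cdot z+\gamma(z)\big]+\big[(\beta'p\cdot Az'-p\cdot z')-(\beta'p\cdot Az-p\cdot z)\big]\leq3\varepsilon .
\]
The first bracket is non-negative because \(z\in W\), and the second vanishes at \(z'=z\). Thus \eqref{supply} and \eqref{demand} hold with \(\beta'\) and \(3\varepsilon\) in place of \(\beta\) and \(\varepsilon\).

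\step{Step 4:} We conclude.

We have \(|\beta|/2\leq|\beta'|\leq\beta_1\), and \(\omega\) is increasing on \((0,1)\). Lemma \ref{key} gives
\[
3\varepsilon\geq c_1\omega(\beta/2)\geq c_1\omega(\beta)/32 .
\]
So (b) holds with \(c=c_1/100\). \qed

\section{Proof of the Tax Theorem}

Consumer 1 now takes the place of the firm. Consumer 2 may choose any non-negative bundle, but her utility function makes departures from \(Z+\mathbb Rv\) costly.

\medskip\noindent\textbf{\textit{Proof of the Tax Theorem.}}
After rescaling \(\tau\), we may assume that \(|a|\leq1\). Let \(Ax=ax\). We identify a probability density on \([0,1]\) with the price it defines, and we write \(\norm\cdot_1\) for the \(L_1\) norm.

\step{Step 1:} We construct an \(A\)-system and the economy.

By Lyapunov's convexity theorem in finite dimensions, we can choose inductively measurable functions \(r_0,r_1,\ldots\) with values \(\pm1\) such that
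\[
\int r_na^j=\int r_nr_ma^j=0\qquad(n\geq0,\ 0\leq m<n,\ j=0,1,2),
\]
where for \(n=0\) only the first integral is constrained. These functions are orthonormal in \(L_2\), so \(\int r_nx\to0\) for every \(x\in L_\infty\). Put \(\hat a=(a-\int a)/\int(a-\int a)^2\). Then \(\int\hat a=0\) and \(\int a\hat a=1\), and both \(\hat a\) and \(a\hat a\) are linear combinations of \(1,a,a^2\). It follows that
\[
p_0=1+\tfrac14r_0,\qquad p_n=p_0+\tfrac14r_n\ \ (n\geq1),\qquad b_n=4\hat ar_n\ \ (n\geq0)
\]
form an \(A\)-system. Build \(P,\gamma,Z,W,R\) from it. Every \(P(\pi)\) is a probability density with values in \([1/2,3/2]\).

Let \(Q\) be the set of probability densities with values in \([1/3,2]\). Put \(N=8R\), \(e=Nv\) and
\[
u_1(x)=-\gamma(-x),\qquad u_2(x)=\sup_{z\in Z}\,\inf_{q\in Q}\,q\cdot(x-z).
\]
These utilities are of the variational type studied in \cite{mmr}. Both are concave; for \(u_2\), note that the inner function is jointly concave in \((x,z)\) and that \(Z\) is convex. Both satisfy \eqref{slopes} and \(u_i(x+mv)=u_i(x)+m\). Moreover, \(u_2\geq0\) on \(Z\).

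Suppose that \((p,\sigma,x_1,x_2)\) is a \(\tau a\)-tax equilibrium with \(0<|\tau|\leq\tau_1\), where \(\tau_1=\min\{\beta_1,1/32\}\). The normalized price that consumer 2 faces is
\[
\tilde p\cdot x=\frac{p\cdot((1+\tau a)x)}{1+\tau\,p\cdot a}.
\]
It belongs to \(\Delta\), and \(\tilde p\geq p/2\). Both budget constraints bind by monotonicity. So \(p\cdot x_1+p\cdot x_2=2N\), and each \(p\cdot x_i\) is within \(2N|\tau|\) of \(N\). In particular,
\begin{equation}\label{rich}
p\cdot x_1\geq2R\qquad\text{and}\qquad\tilde p\cdot x_2\geq2R .
\end{equation}

\step{Step 2:} We show that \(p\cdot h\leq4\int h\) for all \(h\geq0\).

It suffices to consider \(0\leq h\leq e\). Put \(x_3=2e-x_1-x_2\geq0\), so that \(p\cdot x_3=0\). Write \(h=h_1+h_2+h_3\) with \(0\leq h_i\leq x_i\). Consumer 1 can afford \(x_1-h_1+(p\cdot h_1)v\). Her optimality and \eqref{slopes} give \(p\cdot h_1\leq2\int h_1\). In the same way \(\tilde p\cdot h_2\leq2\int h_2\), so \(p\cdot h_2\leq4\int h_2\). Finally, \(p\cdot h_3=0\).

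\step{Step 3:} We prove (a).

By \eqref{rich}, for \(w\in W\) and \(z'\in Z\) the bundles \(-w+(p\cdot x_1+p\cdot w)v\) and \(z'+(\tilde p\cdot x_2-\tilde p\cdot z')v\) are non-negative. They are affordable for consumers 1 and 2 respectively. Hence
\begin{equation}\label{opt}
u_1(x_1)\geq p\cdot x_1+p\cdot w-\gamma(w),\qquad u_2(x_2)\geq\tilde p\cdot x_2-\tilde p\cdot z' .
\end{equation}

Fix \(\varepsilon>0\) and put \(m=u_2(x_2)-\varepsilon\). By the definition of \(u_2\), there is \(z\in Z\) such that \(d=x_2-z-mv\) satisfies \(q\cdot d\geq0\) for all \(q\in Q\). For any \(\pi\in S\), the function \(P(\pi)-\frac18\operatorname{sgn}d\) has values in \([3/8,13/8]\) and integral in \([7/8,9/8]\). So a positive multiple of it lies in \(Q\), and therefore \(P(\pi)\cdot d\geq\frac18\norm d_1\). Since \(x_1\leq2e-z-mv-d\), we obtain
\[
u_1(x_1)\leq2N-m-\gamma(z)-\tfrac18\norm d_1 .
\]
Also \(p\cdot x_1=2N-m-p\cdot z-p\cdot d\). The first inequality in \eqref{opt} now gives
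\[
[p\cdot w-\gamma(w)]-[p\cdot z-\gamma(z)]+\tfrac18\norm d_1-p\cdot d\leq0 .
\]
The second gives \(\tilde p\cdot(z-z'+d)\leq\varepsilon\). Multiplying it by \(1+\tau\,p\cdot a\in(0,2]\), we get
\[
p\cdot\big((1+\tau a)(z-z')\big)+p\cdot d+\tau\,p\cdot(ad)\leq2\varepsilon .
\]
By Step 2, \(|\tau\,p\cdot(ad)|\leq4|\tau|\norm d_1\leq\frac18\norm d_1\). Adding the last two displayed inequalities therefore yields
\[
[p\cdot w-\gamma(w)]-[p\cdot z-\gamma(z)]+p\cdot\big((1+\tau a)(z-z')\big)\leq2\varepsilon
\]
for all \(w\in W\) and \(z'\in Z\). The choices \(z'=z\) and \(w=z\) give \eqref{supply} and \eqref{demand}, with \(\beta=-\tau\) and with \(2\varepsilon\) in place of \(\varepsilon\). Since \(\varepsilon>0\) is arbitrary, this contradicts Lemma \ref{key}. So there is no \(\tau a\)-tax equilibrium for \(0<|\tau|\leq\tau_1\).

\step{Step 4:} We prove (b), with \(\tau_0=\tau_1/2\).

Let \(0<|\tau|\leq\tau_0\), and suppose that \((p,x_1,x_2)\) is a competitive equilibrium of the economy in (b). Adding \(v\) to a bundle raises the utility of consumer 2 by \(1+\tau\,p\cdot a\geq1/2\), so \(p\cdot x_2=N\). Her problem is concave, and the bundle \(0\) satisfies her budget constraint strictly. Hence there is a multiplier \(\nu\geq0\) such that \(x_2\) maximizes
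\[
u_2(x)+\tau\,p\cdot(ax)-\nu\,p\cdot x
\]
on \(L_\infty^+\). Comparison with \(x_2+v\) shows that \(\nu\geq1/2\). Put \(\tau'=-\tau/\nu\). Then \(x_2\) maximizes \(u_2(x)-\nu\,p\cdot((1+\tau'a)x)\). It therefore maximizes \(u_2\) subject to \(p\cdot((1+\tau'a)x)\leq N+\tau'p\cdot(ax_2)\). Thus we have a \(\tau'a\)-tax equilibrium with \(\sigma=0\) and \(0<|\tau'|\leq\tau_1\), contrary to Step 3. \qed

\section{Concluding Remarks}

\noindent\textbf{Remark 1 }
Let \(K\) be a compact metric space and let \(A\) be multiplication by \(a\in C(K)\) on \(E=C(K)\). Then \(A\) is essentially scalar if and only if \(a\) is constant on the set of non-isolated points of \(K\). Indeed, if \(a=\lambda\) on that set, then each set \(\{|a-\lambda|\geq\varepsilon\}\) consists of finitely many isolated points, and \(A-\lambda I\) is compact. If \(a\neq\lambda\) at a non-isolated point, take disjointly supported functions of norm one whose peaks converge to that point. They are weakly null, and their images under \(A-\lambda I\) are not norm null. In contrast, an integral operator with a continuous kernel on \(C[0,1]\) is compact, so it falls under part (a) of the Main Theorem.

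\vspace{2mm}\noindent\textbf{Remark 2 }
Every non-zero separable Banach space carries a normal cone with non-empty interior, for instance \(\{x:\norm x\leq2\,q\cdot x\}\) with \(\norm q=1\). Our criterion does not depend on which such cone is chosen. If \(E\) contains no copy of \(\ell_1\), then completely continuous operators are compact by Rosenthal's \(\ell_1\) theorem. For such a space, the conclusion of part (a) holds for \emph{every} \(A\) if and only if every operator is a multiple of the identity plus a compact operator. This fails for \(\ell_2\) and \(c_0\), and it holds for the space of Argyros and Haydon \cite{ah}.

\vspace{2mm}\noindent\textbf{Remark 3 }
Diversity among agents can restore existence. If \(\int_TX\,d\mu\) is norm compact and A.1--A.9 hold, then the Auxiliary Theorem with \(C=A\) gives an equilibrium of \(\mathcal E(\beta A)\) for every \(A\) and all small \(\beta\). No individual \(X(t)\) needs to be norm compact. To see this, take disjointly supported \(x_n\in C[0,1]\) of norm one. Take sets \(T_n\in\mathcal T\) with \(\mu(T_n)\to0\) such that each \(t\) lies in infinitely many of them, and let
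\[
X(t)=\{mv:1\leq m\leq5\}+\overline{\operatorname{co}}\,\big(\{0\}\cup\{x_n:t\in T_n\}\big).
\]
These sets are weakly compact and not norm compact. Their integral is closed and lies in the norm compact set \(\{mv+\sum_ns_nx_n:1\leq m\leq5,\ 0\leq s_n\leq\mu(T_n)\}\).

\vspace{2mm}\noindent\textbf{Remark 4 }
When \(E_+\) is normal, Kadison's representation theorem identifies \(E\) with the continuous affine functions on \(\Delta\); see \cite[Section II.1]{alfsen}. By the closed graph theorem, every separately continuous function on \(E\times\Delta\) that is linear in \(x\) and affine in \(p\) then has the form \(p\cdot Ax\). The Main Theorem thus classifies all perturbations of this kind. We do not have a corresponding criterion for non-linear perturbations. We also make no claim that the Tax Theorem holds with smooth or additively separable utility functions.

\end{document}
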